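# Point identification of vaccine waning under partial isolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccine efficacy can decline during a trial because protection wanes, because susceptible participants are depleted, or because exposure induces natural immunity. The challenge effect of Janvin and Stensrud singles out the first cause. A two-arm trial gives only bounds on it, and natural immunity can invalidate them. We study trials that also randomize the dose of an imperfect barrier over an arbitrarily short range. We assume that the barrier acts only by blocking encounters with the pathogen, and that an encounter penetrates with a probability that decays exponentially in the dose, at an unknown, encounter-specific rate. We retain blinding and exposure exchangeability, and leave depletion and natural immunity unrestricted. Given a bound $\tau(r)$ on the probability of more than $r$ encounters, we prove that the challenge effect is point identified throughout this model if and only if $\sum_r r^{-3/2}\sqrt{\log(1/\tau(r))}=\infty$. Negative binomial tails meet this criterion, and Poisson–lognormal tails do not. The same criterion governs a model of conventional multi-site trials in which sites differ only by an unmeasured prevalence that ranges over an interval. For exponential tails, we find the exact minimax exponent when the penetration probability is known. If only a positive lower bound on the decay rates is known, the minimax error with $n$ participants is $\exp\{-\Theta(\sqrt{\log n})\}$.

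## 1. Introduction

A decline in vaccine efficacy (VE) over follow-up has several explanations. Protection may wane. The most susceptible participants may leave the placebo arm first. Exposures that never produce a recorded outcome may also induce natural immunity. Halloran et al. (1997) described distinguishing the causes of time-varying VE as an open problem.

Janvin and Stensrud (2025) gave this problem a causal estimand. Their *challenge effect* is the VE in a trial that vaccinates participants, isolates them for a period, and then exposes them. They derived sharp bounds on it from a two-arm trial. The bounds are wide when the outcome is common, and they rest on an exposure effect restriction that natural immunity can violate.

Later work has kept related restrictions or added structure. Perényi et al. (2025) gave a test of waning and tighter bounds under further assumptions. Their test requires that an exposure which does not cause the outcome has no lasting effect. Ashby et al. (2025) used vaccine-irrelevant infections to correct hazard-based estimates. Zhao and Cheung (2026) accounted for immunity from recorded episodes in a gamma frailty model. Vaccination before the pathogen begins to circulate provides complete isolation, where such a period exists (Lipsitch et al., 2019). Some additional information is indispensable, since the two survival curves do not determine whether protection wanes (Musta and Mooij, 2025).

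In this work, we ask whether *partial* isolation can replace complete isolation when the response to past exposures is unrestricted. Our main result, Theorem 1, answers this question for barriers that block encounters at random. Any interval of doses identifies the challenge effect, even if the efficacy of the barrier is unknown and heterogeneous, provided that the number of encounters satisfies an explicit tail criterion. If the criterion fails, a waning vaccine and a strengthening vaccine can produce identical data. Theorem 2 carries the criterion over to multi-site trials whose sites differ only in prevalence. Theorem 3 gives minimax rates. No result requires exposures to be measured.

Several earlier ideas enter the argument. The dependence of observed VE on transmission intensity has been studied in models of heterogeneous risk (White et al., 2010; Gomes et al., 2016). Elbers and Ridder (1982) used a covariate that scales the hazard to separate duration dependence from a scalar frailty. Extrapolation in a Bernoulli probability appears in population recovery (Polyanskiy et al., 2017) and in experiments with interference of bounded degree (Cortez et al., 2022).

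The closest mathematical antecedent is Nacu and Peres (2005, Proposition 20). They showed that the output probability of a coin-tossing algorithm with exponential tails is analytic in the bias of the coin. This yields Theorem 1(a) in the special case of exponential tails and a known penetration probability. Holtz et al. (2011) and Taylor (2026) relate other tails to smoothness and polynomial approximation. To our knowledge, the exact threshold for identification, and its validity for an unknown heterogeneous barrier, are new.

### 1.1. Motivating example: a malaria vaccine

Janvin and Stensrud (2025, Appendix H) analyzed synthetic data resembling a trial of RTS,S/AS01. Observed VE fell from 0.57 in months 1–5 to 0.17 in months 6–10. The estimated bounds on the later challenge effect were $[-0.52,\,0.59]$, so waning could not be established. Malaria is also a disease for which natural immunity is important. However, exposure to malaria can be partly reduced, and it varies between sites. We ask what this variation reveals about waning.

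## 2. Observed data structure

Participants are randomized to vaccine ($A=1$) or placebo ($A=0$) and followed over two consecutive intervals. Let $\Delta Y_k$ indicate that the outcome first occurs in interval $k$, and let $Y_2=\Delta Y_1+\Delta Y_2$.

Participants are also randomized to a dose $x\in[0,x_0]$ of a barrier that is used in interval 1 only. We record the dose as a *level* $z=e^{-x}$. The assigned level $Z$ lies in
$$I=[z_0,1],\qquad z_0=e^{-x_0}\in(0,1).$$
Level 1 means no barrier. Level 0, which is complete isolation, is never assigned.

We observe independent copies of $(A,Z,\Delta Y_1,\Delta Y_2)$, and assume no interference or loss to follow-up. All statements may be read within a stratum of baseline covariates.

## 3. Questions and estimands of interest

Let $E_k$ be the unmeasured indicator of exposure in interval $k$. Superscripts denote interventions, with $e_k=0$ for isolation and $e_k=1$ for challenge. The challenge effects are
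$$\mathrm{VE}_1^{\rm challenge}=1-\frac{E[\Delta Y_1^{a=1,e_1=1}]}{E[\Delta Y_1^{a=0,e_1=1}]},\qquad 
\mathrm{VE}_2^{\rm challenge}=1-\frac{E[\Delta Y_2^{a=1,e_1=0,e_2=1}]}{E[\Delta Y_2^{a=0,e_1=0,e_2=1}]}.$$
The vaccine wanes if the second is smaller than the first.

Our first assumption collects the conditions that we keep from Janvin and Stensrud: consistency, exposure necessity, no effect of treatment on exposure, and exposure exchangeability. Its statements about interval 1 refer to the setting without a barrier.

**Assumption 1 (Exposure and challenge).** For $a\in\{0,1\}$:

1. $\Delta Y_1^a=E_1^a\,\Delta Y_1^{a,e_1=1}$ and $\Delta Y_2^{a,e_1=0}=E_2^{a,e_1=0}\,\Delta Y_2^{a,e_1=0,e_2=1}$. Both have positive mean when $a=0$.
2. $E_1^a$ and $E_2^{a,e_1=0}$ do not depend on $a$.
3. $\Delta Y_1^{a,e_1=1}$ is independent of $E_1^a$, and $\Delta Y_2^{a,e_1=0,e_2=1}$ is independent of $E_2^{a,e_1=0}$.

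Taking expectations in part 1, the exposure probabilities factor out and cancel between the arms. Thus $\mathrm{VE}_1^{\rm challenge}$ is the observed interval 1 efficacy at level 1, and
$$\mathrm{VE}_2^{\rm challenge}=1-\frac{E[\Delta Y_2^{a=1,e_1=0}]}{E[\Delta Y_2^{a=0,e_1=0}]}.\tag{1}$$
Janvin and Stensrud bound (1) by assuming the exposure effect restriction
$$E[\Delta Y_2^a]\le E[\Delta Y_2^{a,e_1=0}]\le E[Y_2^a].\tag{2}$$
Our theorems do not assume (2).

### 3.1. Exposure interventions

An *encounter* is an occasion on which a participant is exposed unless the barrier intervenes. Let $\xi_j=1$ if the $j$th encounter penetrates the barrier, and $\xi_j=0$ otherwise. Write $\xi=(\xi_1,\xi_2,\dots)$, and let $N$ be the number of encounters in interval 1. A latent variable $U$ contains every other source of variation.

**Assumption 2 (Partial isolation).** $U$ is independent of $(A,Z)$. For each $a$ there are measurable functions $N^a(U,\xi)<\infty$, $\Delta Y_k^a(U,\xi)$ and $\eta_j=\eta_j^a(U,\xi_1,\dots,\xi_{j-1})\in(0,\infty)$ such that:

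1. Changing coordinates of $\xi$ beyond the first $N^a(U,\xi)$ changes neither $N^a$ nor $\Delta Y_k^a$.
2. $P(\xi_j=1\mid U,A=a,Z=z,\xi_1,\dots,\xi_{j-1})=z^{\eta_j}$.
3. $\Delta Y_k=\Delta Y_k^A(U,\xi)$, and isolation corresponds to $\xi=\mathbf 0$.

Part 2 says that each further unit of dose blocks the same fraction of what remains. The fraction is unknown. It can differ between encounters and be associated with susceptibility. Since $\eta_j$ can be random, mixtures of exponentials such as $1/(1+\eta x)$ are covered.

We call the barrier *calibrated* if every $\eta_j$ equals 1. For example, suppose that complete protection is given on each day independently with probability $1-z$, and that it has no effect on days without an encounter. Counting each day with an encounter once gives a calibrated barrier by design.

Assumption 2 does not restrict how outcomes depend on the exposure history. Undetected infections may induce immunity, boost the vaccine response, enhance disease or change future encounters, differently for each participant and arm.

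Let $P_{a,z}$ be the law defined by Assumption 2, for any $z\in[0,1]$, and put
$$f_a(z)=P_{a,z}(\Delta Y_2=1).$$
The trial reveals $f_a$ at the assigned levels. By (1), the target is $1-f_1(0)/f_0(0)$.

## 4. Identification

### 4.1. Identification assumptions

An *envelope* is a nonincreasing function $\tau:\{0,1,\dots\}\to[0,1]$ with $\tau(0)>0$ and $\tau(r)\to0$. We fix an envelope and require no other regularity of it.

**Assumption 3 (Encounter tails).** $P_{a,z}(N>r)\le\tau(r)$ for all $a$, all $z\in[0,1]$ and all $r\ge0$.

If exposures do not affect later encounters, this is a tail bound on the number of exposures without a barrier.

### 4.2. Identification results

**Theorem 1.** *Fix any $z_0\in(0,1)$, and suppose that $Z$ has support $I$ in each arm. Consider the condition*
$$\sum_{r=1}^\infty\frac{\sqrt{\log(1/\tau(r))}}{r^{3/2}}=\infty,\tag{3}$$
*where $\log(1/0)=\infty$.*

*(a) If (3) holds, then $\mathrm{VE}_2^{\rm challenge}$ is point identified under Assumptions 1–3.*

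*(b) If (3) fails, two mechanisms satisfying Assumptions 1–3 have the same observed law and $\mathrm{VE}_1^{\rm challenge}=1/2$, while $\mathrm{VE}_2^{\rm challenge}<1/2$ in one and $\mathrm{VE}_2^{\rm challenge}>1/2$ in the other. Both can be chosen so that:*

- *the barrier is calibrated;*
- *$N$ does not depend on $a$ or $\xi$, and $P(N>r)=\tau(r)$ for every $r$;*
- *exposures in interval 1 never increase a participant's $\Delta Y_2$;*
- *restriction (2) holds.*

The proof is given in Appendices A and B. It shows that, under (3), the observed part of $f_a$ has exactly one continuation to $[0,1]$ in the model.

The criterion separates two common descriptions of heterogeneous exposure. Poisson counts with gamma distributed rates are negative binomial, so $\log(1/\tau(r))$ grows linearly and (3) holds. With lognormal rates, $\log(1/\tau(r))=O(\log^2r)$ and (3) fails. The boundary lies slightly beyond exponential tails: if $\tau(r)=\exp(-r/\log^\beta r)$ for large $r$, then (3) holds exactly when $\beta\le2$.

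Part (b) shows that the criterion cannot be avoided by learning the distribution of encounters, calibrating the barrier, and assuming that natural immunity is protective.

### 4.3. Conventional multi-site trials

Prevalence can take the place of the barrier. Let an encounter now be a contact that is infectious with probability $z(G)\in(0,1]$, where $G$ is the participant's site. The function $z(\cdot)$ is unknown and applies throughout follow-up. We observe only $(G,A,T)$, where $T$ is the outcome time and $T=\infty$ if there is no outcome.

Let $Y^a(t,q)$ indicate that a challenge with inoculum $q$ at time $t$, after isolation until then, would cause the outcome.

**Assumption 4 (Sites differ only in prevalence).** $U$ is independent of $(A,G)$, and both arms are assigned at each site. Assumptions 2 and 3 hold with $Z=z(G)$ and $\eta_j=1$, with $T$ as the outcome, and with $N$ counting encounters over all of follow-up. Furthermore:

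1. Under isolation, the encounters have times $0<t_1<\dots<t_{N_*}$ and inocula $q_j$ that do not depend on $a$. They are independent of the process $Y^a(\cdot,\cdot)$, and $E[N_*]<\infty$.
2. The outcome occurs only at the time of an exposure. If the first exposure is encounter $j$, it takes place at $t_j$ and causes the outcome exactly when $Y^a(t_j,q_j)=1$.
3. The probability $\pi(t)=P\{t_1\le t,\ Y^0(t_1,q_1)=1\}$ is positive for $t>0$. For each $z$, the $P_{0,z}$-probability of at least two encounters by time $t$ is $o(\pi(t))$ as $t\downarrow0$.

Let $\nu$ be the mean measure of the points $(t_j,q_j)$. For a window $W$ of follow-up, define
$$\beta_a(W)=\int_{t\in W}E[Y^a(t,q)]\,\nu(dt,dq),\qquad \mathrm{VE}^{\rm challenge}(W)=1-\frac{\beta_1(W)}{\beta_0(W)}.$$
This is the efficacy against a single challenge whose time and inoculum are drawn from the encounters in $W$. Comparing windows measures waning if the inoculum distribution is stable (Janvin and Stensrud, 2025, Appendix D).

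**Theorem 2.** *Suppose that Assumption 4 holds and that the support of $z(G)$ contains an interval of positive length. If (3) holds, the law of $(G,A,T)$ identifies $\mathrm{VE}^{\rm challenge}(W)$ for every $W$ with $\beta_0(W)>0$. If (3) fails, there are two such mechanisms with the same observed law and different challenge effects in some window.*

The proof is in Appendix C.

### 4.4. Finitely many levels

Closed-form bounds are available if exposures that do not cause the outcome leave no trace. We say that there is *no carry-over* if $U$ determines a finite set of $M^a$ effective encounters such that $\Delta Y_1^a=1$ exactly when one of them penetrates, and
$$\Delta Y_2^a=(1-\Delta Y_1^a)\,\Delta Y_2^{a,e_1=0}.$$
This excludes natural immunity but allows arbitrary depletion.

For assigned levels $1=z_1>\dots>z_m>0$, let $w_j=\prod_{i\ne j}z_i/(z_i-z_j)$ and
$$\ell_a=\sum_jw_jE[\Delta Y_2\mid A=a,Z=z_j],\qquad u_a=\sum_jw_jE[Y_2\mid A=a,Z=z_j].$$

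**Proposition 1.** *Suppose that Assumptions 1 and 2 hold with a calibrated barrier and no carry-over, and that $\ell_0>0$. Then*
$$1-\frac{u_1}{\ell_0}\le\mathrm{VE}_2^{\rm challenge}\le1-\frac{\ell_1}{u_0},\tag{4}$$
*and $0\le u_a-\ell_a\le P(M^a\ge m)$. For $m=2$ the bounds are sharp if, in both arms, the probabilities of $\Delta Y_2=1$ and of $Y_2=0$ are strictly larger at level $z_2$ than at level 1.*

No tail condition is needed (Appendix D). The case $m=1$ gives the bounds of Janvin and Stensrud. With a second level, the remaining uncertainty comes only from participants with at least two effective encounters.

## 5. Estimation

Fix $\delta\in(0,1/4]$, and consider mechanisms that satisfy Assumptions 1–3 and $f_0(0)\ge\delta$. Over a specified class of these mechanisms, define
$$\mathcal R_n=\inf\ \sup\ E\big|\widehat{\mathrm{VE}}-\mathrm{VE}_2^{\rm challenge}\big|.$$
The infimum is over all estimators and all designs, including adaptive ones, that assign $n$ participants to arms and to levels in $I$.

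For $1<R<\infty$, let
$$\Omega_R=\{\zeta\in\mathbb C:|\zeta|+|1-\zeta|<R\}.$$
Let $h_R$ be the harmonic function on $\Omega_R\setminus I$ with boundary values 1 on $I$ and 0 on the ellipse $\partial\Omega_R$. Define $\gamma(R)=h_R(0)$, with $\gamma(1)=0$ and $\gamma(\infty)=1$.

**Theorem 3.**

*(a) Over calibrated barriers, $\mathcal R_n\to0$ if and only if (3) holds.*

*(b) Over calibrated barriers, if $\tau(r)^{1/r}\to1/R$ with $R\in[1,\infty]$, then*
$$\mathcal R_n=n^{-\gamma(R)/2+o(1)}.$$

*(c) Over barriers with all $\eta_j\ge1$, if $\limsup_r\tau(r)^{1/r}<1$, there are constants $0<c<C$ such that, for large $n$,*
$$e^{-C\sqrt{\log n}}\le\mathcal R_n\le e^{-c\sqrt{\log n}}.$$

The proof is in Appendix E. Any known positive lower bound on the $\eta_j$ reduces to (c) by rescaling the dose.

With a calibrated barrier, Poisson tails give the rate $n^{-1/2+o(1)}$, however weak the barrier is. A negative binomial distribution with mean $\mu$ and shape $k$ has $R=1+k/\mu$. For $1<R<\infty$ we also show that
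$$1-\frac gb\le\gamma(R)\le\frac b{b+g},\qquad b=\operatorname{arcosh}R,\quad g=\log\frac{1+\sqrt{z_0}}{1-\sqrt{z_0}}.\tag{5}$$
Part (c) shows that calibration, although unnecessary for identification, matters greatly for precision.

Fractional exponents are familiar in extrapolation of analytic functions (Demanet and Townsend, 2019), and harmonic measure also governs recent results on causal effects without overlap (*Extrapolation beyond overlap*, arXiv:2612.45279). Here the domain of analyticity is derived from the encounter process.

The upper bounds are attained as follows. Choose $m$ levels and assign $n'=\lfloor n/(2m)\rfloor$ participants to each arm at each level. Put
$$\epsilon_n=\sqrt{\log(4m/\alpha)/(2n')}.$$
Retain the mechanisms in the class whose risks $f_a(z_j)$ are all within $\epsilon_n$ of the observed proportions. Let $\mathcal C_n$ be the smallest closed interval containing their challenge effects. By Hoeffding's inequality, $\mathcal C_n$ has coverage at least $1-\alpha$ in finite samples. With $\alpha=1/n$ and the levels given in Appendix E, its length and the risk of its midpoint satisfy the upper bounds of Theorem 3.

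The bounds in (4) are simpler to estimate. They are smooth functions of $2m$ multinomial distributions, so the delta method applies.

## 6. Example: a hypothetical malaria trial

Suppose that there is no carry-over and, as in the alternative exposure definition of Janvin and Stensrud, that everyone who is not isolated counts as exposed. Given a standard exponential frailty, let the numbers of effective encounters in the two intervals be independent Poisson variables with means $\lambda_{1,a}$ and $\lambda_{2,a}$ times the frailty. With a calibrated barrier,
$$P_{a,z}(\Delta Y_1=0)=\frac1{1+z\lambda_{1,a}},\qquad P_{a,z}(Y_2=0)=\frac1{1+z\lambda_{1,a}+\lambda_{2,a}}.$$
Take $(\lambda_{1,0},\lambda_{2,0})=(0.26,0.31)$ and $(\lambda_{1,1},\lambda_{2,1})=(0.098,0.216)$. At level 1 this reproduces the efficacies and bounds of Section 1.1 to two decimals. The challenge effects are 0.57 and 0.25. The bounds (4), which do not use the frailty model, take the following population values.

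| Assigned levels | Weights $w_j$ | Bounds on $\mathrm{VE}_2^{\rm challenge}$ |
|---|---|---|
| $1$ | $1$ | $[-0.525,\ 0.588]$ |
| $1,\ 1/2$ | $-1,\ 2$ | $[0.198,\ 0.291]$ |
| $1,\ 3/4,\ 1/2$ | $3,\ -8,\ 6$ | $[0.241,\ 0.255]$ |

A second level narrows the bounds more than tenfold and excludes the absence of waning. With 6,000 participants divided equally among the four groups, the delta-method standard error of the upper bound is about 0.11.

## 7. Discussion

Under Assumptions 1–3, partial isolation separates waning from both depletion and natural immunity exactly when (3) holds. The assumptions concern how the pathogen reaches a participant and leave the response to past exposures unspecified.

These assumptions are substantive. Every encounter must be blockable, and the barrier must have no other effect. In a multi-site trial the level is not randomized, and Assumption 4 requires comparable populations and proportional epidemic curves. The challenge effect is also a population contrast, and need not move in the same direction as individual hazard ratios (Musta and Mooij, 2025).

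Identification does not guarantee precision. Our results favor a calibrated barrier that is as strong as is feasible. We have not determined rates when prevalence is unmeasured, and we do not claim that (4) is sharp for more than two levels.

## Appendix A. Sufficiency of the tail criterion

We suppress the arm. Call $f(z)=P_z(Y=1)$ a *risk curve* if the binary outcome $Y$, the count $N$ and the rates $\eta_j$ satisfy parts 1 and 2 of Assumption 2, and Assumption 3. Put $p_r(z)=P_z(N=r,Y=1)$. Then
$$0\le f-\sum_{i\le r}p_i\le\tau(r)\quad\text{on }[0,1].\tag{6}$$

We use the two-constants theorem (Ransford, 1995, Section 4.3). Let $F$ be analytic in a simply connected domain $\Omega\ne\mathbb C$, with $|F|\le M$ on $\Omega$ and $|F|\le\epsilon$ on a compact segment $J\subset\Omega$. Then $|F|\le\epsilon^hM^{1-h}$, where $h$ is the harmonic measure of $J$ in $\Omega\setminus J$, extended by 1 on $J$. The function $h$ is continuous and positive on $\Omega$.

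**Lemma 1.** *Every risk curve is continuous on $[0,1]$. The function $Q_r(x)=p_r(e^{-x})$ extends analytically to $\operatorname{Re}x>0$, and*
$$|Q_r(x)|\le\sigma^rQ_r(\operatorname{Re}x),\qquad\sigma=|x|/\operatorname{Re}x.\tag{7}$$
*If all $\eta_j\ge1$, then (7) also holds with $\sigma=\coth(\operatorname{Re}x/2)$. If the barrier is calibrated, $p_r$ is a polynomial of degree at most $r$, and*
$$|p_r(\zeta)|\le\sigma^rp_r(|\zeta|/\sigma),\qquad\sigma=|\zeta|+|1-\zeta|.\tag{8}$$

*Proof.* The event $\{N=r,Y=1\}$ depends only on $U,\xi_1,\dots,\xi_r$. Hence
$$p_r(z)=E\sum_{\xi\in\{0,1\}^r}\mathbf 1\{N=r,Y=1\}\prod_{j\le r}(z^{\eta_j})^{\xi_j}(1-z^{\eta_j})^{1-\xi_j}.$$
Dominated convergence makes $p_r$ continuous on $[0,1]$, and (6) then makes $f$ continuous. After substituting $e^{-\eta_jx}$ for $z^{\eta_j}$, the integrand is analytic and bounded by $3^r$ on $\operatorname{Re}x>0$. Thus $Q_r$ is analytic there.

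We have $|e^{-\eta x}|=e^{-\eta\operatorname{Re}x}$ and
$$|1-e^{-\eta x}|=\Big|x\int_0^\eta e^{-sx}\,ds\Big|\le\frac{|x|}{\operatorname{Re}x}\,(1-e^{-\eta\operatorname{Re}x}).$$
Termwise comparison gives (7). For $\eta\ge1$ we can instead use
$$|1-e^{-\eta x}|\le1+e^{-\eta\operatorname{Re}x}\le\coth(\operatorname{Re}x/2)\,(1-e^{-\eta\operatorname{Re}x}).$$
In the calibrated case, $p_r$ is a nonnegative combination of the polynomials $z^s(1-z)^{r-s}$, which gives (8). ∎

**Lemma 2.** *For $B\ge4$ and $j\ge0$, let $r_j=\min\{r\ge1:\tau(r)\le e^{-B^j}\}$. Then (3) holds if and only if $\sum_j(B^j/r_j)^{1/2}=\infty$.*

*Proof.* Put $H=\log(1/\tau)$. For $r\ge1$, we have $r_j\le r$ exactly when $B^j\le H(r)$. Therefore
$$\sqrt{H(r)/B}-1\le\sum_{j:\,r_j\le r}B^{j/2}\le2\sqrt{H(r)}.$$
Multiply by $r^{-3/2}$ and sum over $r$, using $2s^{-1/2}\le\sum_{r\ge s}r^{-3/2}\le3s^{-1/2}$. ∎

The next argument propagates smallness through a sequence of analytic approximations. This method comes from the theory of quasianalytic functions of Bernstein and Beurling (Koosis, 1988, Chapter VII; Borichev et al., 2004).

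**Lemma 3.** *Assume (3). Fix a compact interval $J\subset(0,1)$ of positive length, a point $z\in(0,1)$ and $\epsilon'>0$. There is $\epsilon>0$ such that any two risk curves that differ by at most $\epsilon$ on $J$ differ by at most $\epsilon'$ at $z$.*

*Proof.* Use the log-dose coordinate $w=\log\log(1/z)\in\mathbb R$. Let $F(w)$ be the difference of the two curves. Choose $s\in(0,1/2]$ no larger than the length of $J$ in this coordinate.

The two-constants theorem and scaling give an absolute constant $\omega\in(0,1)$ with the following property. Suppose that a function is analytic and bounded by $M\ge1$ in a disc of radius $2t$ with real center $w_0$. If it is bounded by $\epsilon\le1$ on one of $[w_0-t,w_0]$ and $[w_0,w_0+t]$, then it is bounded by $M\epsilon^\omega$ on the other.

Take $B=4/\omega$, let $r_j$ be as in Lemma 2, and put
$$s_j=\min\Big\{s,\ \tfrac14(\omega B^j/r_j)^{1/2}\Big\}.$$
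By Lemma 2, $\sum_js_j=\infty$.

Let $F_j(w)$ be the difference between the sums $\sum_{i\le r_j}Q_i(e^w)$ for the two curves. By (6), $|F-F_j|\le e^{-B^j}$ on $\mathbb R$. By (7),
$$|F_j(w)|\le2(\cos\operatorname{Im}w)^{-r_j}\le2e^{r_j(\operatorname{Im}w)^2}\qquad\text{for }|\operatorname{Im}w|\le1.$$
In particular, $|F_j|\le2e^{\omega B^j/4}$ on every disc of radius $2s_j$ with real center.

Suppose that $j\ge1$ and $|F|\le e^{-B^j}$ on an interval of length at least $s$. Then $|F_j|\le2e^{-B^j}$ there. Apply the disc estimate at both endpoints. On the interval extended by $s_j$ in each direction,
$$|F|\le2e^{\omega B^j/4}(2e^{-B^j})^\omega+e^{-B^j}\le5e^{-3B^{j-1}}\le e^{-B^{j-1}}.\tag{9}$$

Choose $i\ge0$ with $e^{-B^i}\le\epsilon'$. Then choose $j>i$ so that $s_{i+1}+\dots+s_j$ exceeds the distance from $J$ to the target point in the coordinate $w$. Put $\epsilon=e^{-B^j}$ and apply (9) with indices $j,j-1,\dots,i+1$. ∎

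*Proof of Theorem 1(a).* Two mechanisms with the same observed law have the same $f_a$ on $I$, by continuity and the support condition. By Lemma 3 their curves agree on $(0,1)$, and by continuity they agree at 0. Equation (1) completes the proof. ∎

## Appendix B. Necessity of the tail criterion

All our lower bounds use the following pair of mechanisms, indexed by a sign.

**Data generating mechanism 1.** Fix $d_0\in[-1,1]$. Let $U=(N,\eta,c_0,\dots,c_{N-1},V)$, where $P(N\ge1)>0$, $P(N>r)\le\tau(r)$, $\eta>0$ and $|c_i|\le1$. The variable $V$ is uniform on $(0,1)$ and independent of the other components. Set $\eta_j=\eta$ and $S=\xi_1+\dots+\xi_N$. With the convention $0/0=0$, put
$$D=d_0+\frac{\sum_{0\le i<S}c_i}N,\qquad\theta_0=\frac14-\frac S{16N},\qquad\theta_1=\theta_0\pm\frac D{16}.$$
Let $E_1=\mathbf 1\{S\ge1\}$, let everyone be exposed in interval 2, and define
$$\Delta Y_1^{a,e_1=1}=\mathbf 1\{V>1-2^{-a-1}\},\qquad\Delta Y_1^a=E_1\Delta Y_1^{a,e_1=1},\qquad\Delta Y_2^a=\mathbf 1\{V\le2^{-a}\theta_a\}.$$
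We say that the pair *realizes* the function $d(z)=E_z[D]$. Note that $d(0)=d_0$.

Each $\theta_a$ lies in $[1/16,5/16]$, is nonincreasing in $S$, and decreases by at most $1/8$ in total. Thus the two outcomes are mutually exclusive, and exposures never increase $\Delta Y_2$. Assumptions 1–3 hold by construction. Restriction (2) holds because
$$0\le f_a(0)-f_a(z)\le2^{-a-3}P_z(S\ge1)\le P_{a,z}(\Delta Y_1=1).$$
Direct calculation gives $f_0(0)=1/4$ and
$$\mathrm{VE}_1^{\rm challenge}=\frac12,\qquad\mathrm{VE}_2^{\rm challenge}=\frac12\mp\frac{d(0)}8,\qquad f_1^+-f_1^-=\frac d{16}.\tag{10}$$
The placebo arm and the law of $\Delta Y_1$ do not depend on the sign. It therefore suffices to realize a function that vanishes on $I$ but not at 0.

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
$$\kappa(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t).$$
On $[0,1]$, $\kappa$ is increasing and $\kappa(t)\le t^2$.

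**Lemma 4.** *Suppose that $\tau(r)>0$ for all $r$. Let $|d(0)|\le1$ and $d'(z)=\sum_{k\ge0}v_kT_k(1-2z)$ with real $v_k$. Suppose that there are integers $m_k\ge\max(k,1)$ such that*
$$\sum_k|v_k|K_k\le1,\qquad\text{where }K_k=\frac{(2m_k+1)\,e^{m_k\kappa(k/m_k)}}{\tau(m_k)}.$$
*Then $d$ is realized with $\eta=1$ and $P(N>r)=\tau(r)$ for all $r$.*

*Proof.* The Bernstein coefficients of degree $m$ of a polynomial are its coefficients in the basis $\binom miz^i(1-z)^{m-i}$. We first show that, for $m\ge\max(k,1)$, those of $T_k(1-2z)$ are bounded in absolute value by $(2m+1)e^{m\kappa(k/m)}$.

Put $z=\sin^2(\phi/2)$, and define the Krawtchouk coefficients $L_j$ by $(1+y)^{m+k}(1-y)^{m-k}=\sum_jL_jy^j$. Then
$$T_k(1-2z)=\cos k\phi=\operatorname{Re}\Big[(\cos\tfrac\phi2+\mathrm i\sin\tfrac\phi2)^{m+k}(\cos\tfrac\phi2-\mathrm i\sin\tfrac\phi2)^{m-k}\Big]=\sum_{i=0}^m(-1)^iL_{2i}\,z^i(1-z)^{m-i}.$$
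The $j$th elementary symmetric polynomial in $2m$ independent uniform signs has second moment $\binom{2m}j$. It equals $L_j$ when exactly $m+k$ signs are positive. By the standard entropy bound on binomial coefficients, this event has probability
$$4^{-m}\binom{2m}{m+k}\ge\frac{e^{-2m\kappa(k/m)}}{2m+1}.$$
Hence $L_j^2\le(2m+1)e^{2m\kappa(k/m)}\binom{2m}j$. Vandermonde's identity and log-concavity of binomial coefficients give $\binom{2m}{2i}\le(m+1)\binom mi^2$. Together these give the claimed bound on $|L_{2i}|/\binom mi$.

For $r>m_k$, let $t_{k,r,i}$ be the Bernstein coefficients of degree $r-1$ of $T_k(1-2z)$. Raising the degree replaces Bernstein coefficients by convex combinations of them, so $|t_{k,r,i}|\le K_k\tau(m_k)$. On the event $N=r$, set
$$c_i=c_{r,i}=\sum_{k:\,m_k<r}\frac{v_k\,t_{k,r,i}}{\tau(m_k)}.$$
Then $|c_i|\le1$. Given $N=r$, the count $S$ is binomial, and the increments of $D$ in $S$ are $c_{r,i}/r$. Therefore
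$$\frac d{dz}E_z[D]=\sum_{r\ge1}P(N=r)\sum_{i<r}c_{r,i}\binom{r-1}iz^i(1-z)^{r-1-i}=\sum_kv_kT_k(1-2z)\frac{P(N>m_k)}{\tau(m_k)}=d'(z).$$
All the series converge absolutely and uniformly. Taking $d_0=d(0)$ completes the proof. ∎

*Proof of Theorem 1(b).* Since (3) fails, $\tau(r)>0$ for every $r$. Take $B=4$ in Lemma 2, so that $\sum_j2^jr_j^{-1/2}<\infty$. Put $k_j=2^j\sqrt{r_j}$, which increases strictly to infinity, and $\phi_0=\arccos(1-2z_0)\in(0,\pi)$. Choose $s>0$ small and $j_0$ large so that
$$4s+12e\sum_{j\ge j_0}2^jr_j^{-1/2}<\phi_0,\qquad r_j\ge4^{j+3}\ \text{ for }j\ge j_0.$$

We use an infinite convolution, as in Ingham (1934). Let $X$ be a sum of independent uniform variables: four on $[-s,s]$ and, for each $j\ge j_0$, a further $12\cdot4^j$ on $[-e/k_j,e/k_j]$. Then $|X|<\phi_0$. The characteristic function $\chi$ of $X$ is integrable and satisfies
$$|\chi(k)|\le(sk)^{-4}e^{-12\cdot4^j}\qquad\text{for }k\ge k_j,\ j\ge j_0.\tag{11}$$
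Define
$$\varphi(z)=1+2\sum_{k\ge1}\chi(k)T_k(1-2z).$$
At $z=\sin^2(\phi/2)$ with $\phi\in[0,\pi]$, this is the Fourier series of $2\pi$ times the continuous, even density of $X$. Thus $\varphi\ge0$, $\varphi$ is not identically zero, and $\varphi=0$ on $I$.

For $k_j\le k<k_{j+1}$ with $j\ge j_0$, put $y=k^2/4^{j+1}$ and $m_k=\lceil y\rceil-1$. Since $k\ge2\cdot4^{j+1}$,
$$k\le y/2\le m_k<y<r_{j+1}.$$
It follows that
$$\tau(m_k)>e^{-4^{j+1}},\qquad m_k\kappa(k/m_k)\le k^2/m_k\le2\cdot4^{j+1},\qquad2m_k+1\le k^2.$$
Hence $K_k\le k^2e^{12\cdot4^j}$. For the finitely many remaining $k$, take $m_k=k+1$. By (11), $\sum_k|\chi(k)|K_k<\infty$.

For small $\epsilon>0$, Lemma 4 therefore realizes $d(z)=\epsilon\int_z^1\varphi(t)\,dt$. This function vanishes on $I$ and has $d(0)>0$. The theorem follows from (10). ∎

## Appendix C. Proof of Theorem 2

**Sufficiency.** The function $F_{a,W}(z)=P_{a,z}(T\in W)$ is a risk curve. Decomposing by the first exposure gives
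$$\frac{F_{a,W}(z)}z=E\sum_{j\le N_*}(1-z)^{j-1}P_{a,z}(T\in W\mid U,\ \text{the first exposure is encounter }j).$$
The number of encounters is finite when encounter $j$ is the only exposure. Hence the conditional probability of a second exposure tends to zero as $z\downarrow0$, and the $j$th term tends to $\mathbf 1\{t_j\in W\}Y^a(t_j,q_j)$. Dominated convergence and part 1 of Assumption 4 give
$$\lim_{z\downarrow0}F_{a,W}(z)/z=\beta_a(W).\tag{12}$$

Parts 2 and 3 give $P_{0,z}(T\le t)=z\pi(t)+o(\pi(t))$. Thus the limiting ratio of early placebo risks at two sites equals the ratio of their levels.

Consequently, two mechanisms with the same observed law have $\tilde z(G)=cz(G)$ almost surely, for a constant $c>0$. By symmetry, assume $c\le1$. The function $z\mapsto\tilde F_{a,W}(cz)$ is again a risk curve with envelope $\tau$. To see this, write each Bernoulli($cz$) variable as a product of independent Bernoulli($c$) and Bernoulli($z$) variables, and include the first factors in $U$.

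By continuity, $F_{a,W}(z)=\tilde F_{a,W}(cz)$ on the support of $z(G)$. By Lemma 3 this holds on $(0,1)$. Equation (12) gives $\beta_a(W)=c\tilde\beta_a(W)$ for both $a$, so the challenge effects agree.

**Necessity.** If (3) fails for $\tau$, it also fails for $\tau'(r)=\min\{\tau(r+1),e^{-\sqrt r}\}$. Take the pair constructed for $\tau'$ in Theorem 1(b), and modify it as follows.

- Place the first of the $N$ encounters at an independent uniform time in $(0,1/2)$, and the others at distinct times in $(1/2,1)$. If $\Delta Y_1^a=1$, the outcome occurs at the first exposure.
- Add an encounter at time 2. If it is an exposure, it causes the outcome exactly when $\Delta Y_2^a=1$.
- Independently, with probability $1-\tau(0)$, remove all of the participant's encounters.

The total count has envelope $\tau$ and finite mean. Outcomes of a challenge after isolation depend only on $V$, so Assumption 4 holds.

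Let $z(G)$ be uniform on $I$. The two mechanisms give the same law to $T$ on $(0,1]$, and $P_{a,z}(T=2)=\tau(0)zf_a(z)$ agrees on $I$. Their challenge effects for $W=(1,2]$ are $1/2\mp d(0)/8$. ∎

## Appendix D. Proof of Proposition 1

Fix an arm, and write $M=M^a$ and $B=\Delta Y_2^{a,e_1=0}$. The probabilities of $\Delta Y_2=1$ and of $Y_2=0$ at level $z$ are $\pi_1(z)$ and $\pi_0(z)$, where
$$\pi_b(z)=E[\mathbf 1\{B=b\}(1-z)^M].$$

The quantity $\lambda(M)=\sum_jw_j(1-z_j)^M$ is the value at $s=1$ of the polynomial that interpolates $s^M$ at the nodes $s_j=1-z_j\in[0,1)$. Divided differences of $s^M$ at nonnegative nodes are nonnegative. Hence all terms of Newton's interpolation formula at $s=1$, including the remainder, are nonnegative. This gives $0\le\lambda(M)\le1$, with $\lambda(M)=1$ for $M<m$.

Since $\sum_jw_j=1$,
$$\ell_a=E[B\lambda(M)],\qquad1-u_a=E[(1-B)\lambda(M)].$$
Thus $0\le\ell_a\le E[B]\le u_a$ and $u_a-\ell_a=E[1-\lambda(M)]\le P(M\ge m)$. Equation (1) gives (4).

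For sharpness with $m=2$, put $\delta_b=\{\pi_b(z_2)-\pi_b(1)\}/(1-z_2)>0$. Then $\ell_a=\pi_1(1)+\delta_1$ and $1-u_a=\pi_0(1)+\delta_0$. For any $y\in[\ell_a,u_a]$, let
$$\mu_1=y-\pi_1(1)\ge\delta_1,\qquad\mu_0=1-y-\pi_0(1)\ge\delta_0.$$
Assign mass $\pi_b(1)$ to $\{B=b,M=0\}$ and mass $\mu_b$ to $\{B=b,M\ge1\}$. On the latter event, choose the law of $M$ so that $(1-z_2)^{M-1}$ has conditional mean $\delta_b/\mu_b\in(0,1]$. This reproduces the observed law and has $E[B]=y$.

Make this choice independently in the two arms. Take $N=\max(M^0,M^1,1)$, let the first $M^a$ encounters be effective, and let everyone be exposed in interval 2. Then $E_1=E_2=1$ without a barrier, so Assumption 1 holds. Every value in (4) is attained. ∎

## Appendix E. Proof of Theorem 3

Constants $c,C>0$ may change between occurrences. They do not depend on $n$ or on the mechanism.

### E.1. The exponent

Let $\mathcal G_I$ and $\mathcal G_{[0,1]}$ be the Green functions, with pole at infinity, of the complements of $I$ and $[0,1]$. Then
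$$\mathcal G_{[0,1]}(\zeta)=\operatorname{arcosh}(|\zeta|+|1-\zeta|),\qquad\max_{[0,1]}\mathcal G_I=\mathcal G_I(0)=g.$$
The maximum principle gives $0\le\mathcal G_I-\mathcal G_{[0,1]}\le g$, so $b\le\mathcal G_I\le b+g$ on $\partial\Omega_R$. A second application gives $\mathcal G_I/(b+g)\le1-h_R\le\mathcal G_I/b$. This proves (5), and shows that $\gamma(R)\to1$ as $R\to\infty$.

For $R<R'$ and $b'=\operatorname{arcosh}R'$, we have $h_{R'}\le1-\mathcal G_{[0,1]}/b'$. Comparing boundary values on $\Omega_R\setminus I$ gives $0\le\gamma(R')-\gamma(R)\le1-b/b'$.

Finally, the function $h_R(\sin^2((s+\mathrm it)/2))$ is harmonic on the rectangle $|s|<\phi_0$, $|t|<b$, where $\phi_0=\arccos(1-2z_0)$. On the boundary it is at most the harmonic function
$$\sqrt2\,\cos\Big(\frac{\pi t}{4b}\Big)\frac{\cosh(\pi s/(4b))}{\cosh(\pi\phi_0/(4b))}.$$
Hence $\gamma(R)\to0$ as $R\downarrow1$. Thus $\gamma$ is continuous on $[1,\infty]$.

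### E.2. Upper bounds

Take $\alpha=1/n$, and use the estimate 0 if $\mathcal C_n$ is empty. Let $F$ be the difference between the curves $f_a$ of two retained mechanisms. Then $|F|\le2\epsilon_n$ at the assigned levels.

A uniform bound $|F(0)|\le\epsilon$ bounds the length of $\mathcal C_n$ by $2\epsilon/\delta^2$, and the risk of its midpoint by $2\epsilon/\delta^2+1/(n\delta)$. It remains to bound $F(0)$.

For (a) and (b), use the $m=\lceil\log^2n\rceil$ Chebyshev points of $I$. Then $\epsilon_n=n^{-1/2+o(1)}$.

**Part (a).** Coupling the first $r$ Bernoulli variables shows that calibrated risk curves satisfy
$$|f(z)-f(z')|\le r|z-z'|+\tau(r)\qquad\text{for all }r.$$
The class is therefore equicontinuous. Since the levels become dense, $\sup_I|F|\to0$ uniformly. Under (3), Lemma 3 gives $F(z)\to0$ uniformly over retained pairs for each fixed $z\in(0,1)$. Equicontinuity extends this to $z=0$. If (3) fails, Theorem 1(b) rules out consistency.

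**Part (b).** The upper bound is trivial for $R=1$. Otherwise $\tau(m-1)=o(1/n)$. By (6), $F$ is within $\tau(m-1)$ of a polynomial of degree less than $m$. The Lebesgue constant of the Chebyshev points is at most $1+(2/\pi)\log m$ (Trefethen, 2013, Theorem 15.2). Hence $\sup_I|F|\le n^{-1/2+o(1)}$.

Fix $1<R'<R$. By (8), $|p_r|\le(R')^r\tau(r-1)$ on $\Omega_{R'}$ for $r\ge1$. These bounds are summable, so $F$ extends analytically to $\Omega_{R'}$ with $|F|\le C$. The two-constants theorem gives $|F(0)|\le n^{-\gamma(R')/2+o(1)}$. Let $R'\uparrow R$.

**Part (c).** Work in the dose coordinate. Use $m=\lceil n^{1/3}\rceil$ equally spaced doses in $J=[x_0/2,x_0]$, so that $\epsilon_n=n^{-1/3+o(1)}$. Choose $\sigma>1$ with $\sum_r\sigma^r\tau(r)<\infty$, and define $x_1$ by $\coth(x_1/2)=\sigma$. By Lemma 1, $\tilde F(x)=F(e^{-x})$ extends analytically, with $|\tilde F|\le C$, to
$$\{|x|<\sigma\operatorname{Re}x\}\cup\{\operatorname{Re}x>x_1\}.$$
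Cauchy's estimate bounds $\tilde F'$ on $J$. Hence $\sup_J|\tilde F|\le n^{-1/4}$ for large $n$.

The map $\psi(x)=(x-x_1-1)/(x-x_1+1)$ sends the half-plane $\operatorname{Re}x>x_1$ onto the unit disc. The two-constants theorem gives $|\tilde F|\le Cn^{-c}$ on the compact set $\{|\psi|\le1/2\}$. For large real $x$ we have $\log(1/\psi(x))\ge1/x$, so Hadamard's three-circles theorem gives $|\tilde F(x)|\le Cn^{-c/x}$.

At dose $x$, the probability that any encounter penetrates is at most $e^{-x}\sum_r\tau(r)$. Therefore
$$|F(0)|\le Cn^{-c/x}+Ce^{-x}.$$
Take $x=\sqrt{\log n}$.

### E.3. Lower bounds

Suppose that Data generating mechanism 1 realizes, within the class considered, a function $d$ with $\sup_I|d|\le n^{-1/2}$. We claim that
$$\mathcal R_n\ge|d(0)|/16.\tag{13}$$
For a vaccinated participant, $\Delta Y_2=1$ has probability at least $1/32$, and $Y_2=0$ has probability at least $1/2$. By (10), the chi-squared divergence between the two signs is at most $34\,d(z)^2/256$ for any assignment.

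The chain rule then bounds the total Kullback–Leibler divergence by $1/7$, including for adaptive designs. By Pinsker's inequality, the total variation distance is less than $1/2$. The challenge effects differ by $|d(0)|/4$, so Le Cam's two-point inequality gives (13).

**Part (b).** For $R=\infty$, take $d_0=n^{-1/2}$ and all $c_i=0$.

For $1\le R<\infty$, choose $R<R_1<R_2<R_3$ and put $b_i=\operatorname{arcosh}R_i$. Then $\tau(r)\ge cR_1^{-r}$. In Lemma 4, take $m_k=\max\{1,\lceil k/\tanh b_1\rceil\}$. The identity
$$\kappa(\tanh b_1)+\log R_1=b_1\tanh b_1$$
gives $K_k\le C(k+1)e^{b_1k}$.

A function analytic and bounded by $M$ in $\Omega_{R_2}$ has Chebyshev coefficients bounded by $2Me^{-b_2k}$ (Trefethen, 2013, Theorem 8.1). Thus, if a family of analytic functions and their derivatives are uniformly bounded on $\Omega_{R_2}$, Lemma 4 realizes a fixed positive multiple of the real part of each on $[0,1]$.

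We construct such a family by the classical Cauchy integrals of Faber type. Map $\Omega_{R_3}\setminus I$ conformally by $\Phi$ onto an annulus $\{\rho<|w|<1\}$, with $I$ corresponding to the inner circle and $\Phi(0)>0$. Then $h_{R_3}=\log|\Phi|/\log\rho$.

Choose $\rho<s<\Phi(0)<t<1$, with $t$ so close to 1 that the curve $\{|\Phi|=t\}$ encloses the closure of $\Omega_{R_2}$. Inside that curve, define
$$\Psi_j(\zeta)=\frac1{2\pi\mathrm i}\oint_{|\Phi|=t}\frac{\Phi(y)^j}{y-\zeta}\,dy.$$
These functions and their derivatives are uniformly bounded on $\Omega_{R_2}$. Moving the contour to $\{|\Phi|=s\}$ crosses the pole when $\zeta=0$, but not when $\zeta\in I$. Hence
$$\sup_I|\Psi_j|\le Cs^j,\qquad\Psi_j(0)=\Phi(0)^j+O(s^j).$$
Take $d=c\operatorname{Re}\Psi_j$, with $c\le1$ a small constant and $j$ the least integer for which $Cs^j\le n^{-1/2}$. For large $n$, (13) gives
$$\mathcal R_n\ge c\,n^{-\log\Phi(0)/(2\log s)}.$$
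The exponent tends to $-\gamma(R_3)/2$ as $s\downarrow\rho$. Letting $R_3\downarrow R$ and using continuity of $\gamma$ proves the lower bound.

**Part (c).** Put $k=\lceil\frac12\log n\rceil$ and $\Lambda=k/(e^2x_0)$, and take $n$ large enough that $k,\Lambda\ge2$. Let $y_1,\dots,y_k$ be the extremal points of $T_{k-1}$, transferred affinely to $[1,\Lambda]$. Let $w_j$ be their Lagrange weights for evaluation at 0. These weights alternate in sign, so
$$1\le M:=\sum_j|w_j|=T_{k-1}\Big(\frac{\Lambda+1}{\Lambda-1}\Big)\le e^{2k/\sqrt{\Lambda-1}}\le e^{C\sqrt k}.$$
For $0\le x\le x_0$, the interpolation remainder for $y\mapsto e^{-xy}$ gives
$$\Big|1-\sum_jw_je^{-xy_j}\Big|\le\frac{(\Lambda x_0)^k}{k!}\le e^{-k}\le n^{-1/2}.$$

In Data generating mechanism 1, let $N$ be Bernoulli($\tau(0)$). Independently, set $(\eta,c_0)=(y_j,-\operatorname{sign}w_j)$ with probability $|w_j|/M$, and take $d_0=\tau(0)/M$. This pair has $\eta\ge1$ and realizes
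$$d(z)=\frac{\tau(0)}M\Big(1-\sum_jw_jz^{y_j}\Big).$$
By (13), $\mathcal R_n\ge\tau(0)/(16M)\ge e^{-C\sqrt{\log n}}$ for large $n$. ∎
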